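\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{{\bf Conway categories with majority operations\\ are iteration categories}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least fixed points of monotone functions and stratified least fixed points
of non-monotone functions obey the same equational laws, those of iteration
categories. These laws have no finite basis. Their standard axiomatization
consists of the three Conway identities and one further identity for each
finite group.

We prove that all the group identities follow from the Conway identities
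when every object carries a majority operation, or more generally, a cube
operation. No order, monotonicity or finiteness is assumed, and the
morphisms need not preserve the operation. Hence the laws of iteration
categories become finitely based when one auxiliary ternary operation is
allowed. A semilattice operation does not have this effect, and we determine
exactly which sets of idempotent Boolean connectives do.

We apply the theorem to give a finite complete axiomatization of the
equations between one-sorted terms, built from binary infima, binary suprema,
stratified least fixed points and uninterpreted weakly monotone functions,
that hold in all distributive strong models. One more axiom gives the
corresponding result for least fixed points of monotone functions over
complete distributive lattices.
\end{abstract}

\section{Introduction}

This paper has its origin in the infinite-valued semantics of logic programs
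with negation \cite{RW}. The fixed point theory behind that semantics was
developed by \'Esik and Rondogiannis \cite{ER}. It assigns a canonical
`stratified least fixed point' to each weakly monotone function over a
suitably stratified complete lattice. \'Esik \cite{EsRep} represented two
classes of these lattices, the models and the strong models, as inverse
limits. He also proved that the stratified least fixed point operation
satisfies all identities of the ordinary least fixed point operation
\cite{EsEq}. The well-founded fixed point operation, in contrast, satisfies
only some of them \cite{CE}.

The identities in question define iteration theories, or iteration categories
\cite{BEbook}. They come in two parts. The three \emph{Conway identities}
justify the solution of systems of equations by elimination of variables.
The \emph{group identities} \cite{EsGroup}, one for each finite group, allow
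certain systems to be collapsed to a single equation. No finite set of
identities can replace them \cite{EsGroup,BEnonfinite}.

Two ways around this obstacle have been studied. One is to admit
implications, such as fixed point induction \cite{EsPark} or functorial
implications \cite{BEbook,EG}. The other is to work with ordered structures
having a residuation, by means of which fixed point induction can be written
as an equation. This idea of Pratt \cite{Pratt} was developed by Santocanale
\cite{San} and \'Esik \cite{EsRes}, and it is the closest precedent for our
results. It relies on the monotonicity of the functions whose fixed points
are taken. For least fixed points together with binary suprema, \'Esik
\cite{EsSup} gave an axiomatization that is finite relative to the axioms of
iteration theories.

Strong models suggest a different approach. By the representation theorem of
\cite{EsRep}, both lattice operations of a strong model are weakly monotone.
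So they are morphisms of the relevant category, although the other morphisms
need not respect the lattice order at all. We show that the mere presence of
these two morphisms makes the group identities redundant. It is enough to have
a \emph{majority operation}, that is, a morphism $\maj:A^3\to A$ with
\begin{equation}\label{eq-maj}
\maj(x,x,y)=\maj(x,y,x)=\maj(y,x,x)=x,
\end{equation}
or even a cube operation in the sense of universal algebra \cite{Berman}.

We establish the following results.
\begin{itemize}
\item A Conway category in which every object has a cube operation is an
iteration category (Theorem~\ref{thm-main}). Thus an identity of fixed point
operations is valid iff it follows from the Conway identities and
(\ref{eq-maj}), cf.\ Corollary~\ref{cor-basis}.
\item The Conway identities, the distributive lattice axioms and
$\mu x.(x\vee y)=y$ are complete for the one-sorted equations in $\wedge$,
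$\vee$, $\mu$ and uninterpreted function symbols that hold in distributive
strong models (Theorem~\ref{thm-strat}). With an additional monotonicity
axiom, they are complete for least fixed points over complete distributive
lattices (Theorem~\ref{thm-mono}).
\item The identities of a set of idempotent Boolean connectives make the
group identities redundant iff the set consists neither of conjunctions only
nor of disjunctions only (Theorem~\ref{thm-post}).
\end{itemize}

Section~\ref{sec-conway} contains definitions and examples. In
Section~\ref{sec-ordered} we solve, in any Conway category, the systems of
equations given by automata whose letters preserve a linear order. In
Section~\ref{sec-main} we use a cube operation to build one system that is of
this form in two different ways. Comparing the two resulting solutions gives
the main theorem. Section~\ref{sec-strat} contains the completeness theorems,
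and Section~\ref{sec-other} examines weaker operations.
Section~\ref{sec-concl} lists what remains open.

\section{Conway categories and examples}
\label{sec-conway}

We write $[n]=\{1,\ldots,n\}$. Consider a category with finite products and a
\emph{dagger operation}, which maps each $f:A\times P\to A$ to a morphism
$f^\dagger:P\to A$. We describe morphisms by expressions with variables, and
write $\mu x.f(x,z)$ for $f^\dagger(z)$. The \emph{parameter identity} states
that $\mu$ commutes with substitution for the parameter $z$, so that this
notation is unambiguous. Parameters are usually not displayed. Accordingly, an
\emph{element} of $A$ is a morphism from the parameter object to $A$. The
\emph{solution} of a finite system $x_i=f_i(x)$, $i\in I$, is the dagger of the
tupling of the $f_i$.

A \emph{Conway category} satisfies the parameter identity and the
\emph{composition} and \emph{double dagger identities}
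\begin{eqnarray}
\mu x.f(g(x))&=&f(\mu y.g(f(y))),\label{eq-comp}\\
\mu y.\mu x.h(x,y)&=&\mu x.h(x,x),\label{eq-dd}
\end{eqnarray}
where, apart from parameters, $f:B\to A$, $g:A\to B$ and $h:A^2\to A$. We will
use the following standard consequences, see \cite{BEbook,CE}.
{\em
\begin{itemize}
\item F1. The element $\mu x.f(x)$ is a fixed point of $f$.
\item F2. The solution of a system does not depend on the order of the
variables, and can be computed by eliminating variables successively. In
particular, a subsystem that refers only to its own variables can be solved
separately.
\item F3. If all equations of a system in the variables $x_1,\ldots,x_n$ have
the same right side $f(x_1,\ldots,x_n)$, then each component of the solution
is $\mu x.f(x,\ldots,x)$.
\item F4. If $a=\mu x.h(x,x)$, then $a=\mu x.h(x,a)$.
\end{itemize}
}
Here F3 is (\ref{eq-comp}) applied to a diagonal morphism, and F4 follows from
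(\ref{eq-dd}) and F1.

An \emph{automaton} $(Q,\Lambda)$ has a finite nonempty set $Q$ of states and a
finite set $\Lambda$ of letters. Each letter $\lambda$ acts as a function
$s\mapsto s\lambda$ on $Q$. The \emph{system of $f:A^\Lambda\to A$ over
$(Q,\Lambda)$} is
\begin{equation}\label{eq-system}
x_s=f\bigl((x_{s\lambda})_{\lambda\in\Lambda}\bigr),\qquad s\in Q.
\end{equation}
We say that \emph{the identity of $(Q,\Lambda)$ holds at $A$} if for every $f$,
each component of the solution of (\ref{eq-system}) is $\mu x.f(x,\ldots,x)$.
When $Q=\Lambda$ is a finite group acting on itself by multiplication, this is
a \emph{group identity}. An \emph{iteration category} is a Conway category in
which the group identities hold at every object. The following theorem is due
to \'Esik \cite{EsGroup}, see also \cite{BEbook} and \cite[Section 3]{CE}.

\begin{thm}\label{thm-esik}
An identity in the language of finite products and dagger holds in all
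iteration categories iff it holds in the category of complete lattices and
monotone functions, with least fixed points as dagger.
\end{thm}

Suppose that $t:A^k\to A$, $k\geq1$, and $U\subseteq[k]$. Let $t_U(x,y)$ be the
result of substituting $x$ for the arguments of $t$ with index in $U$, and $y$
for the others. Following \cite{Berman}, we call $t$ a \emph{cube operation} if
there are sets $U_1,\ldots,U_m\subseteq[k]$, $m\geq1$, with
\begin{equation}\label{eq-cube}
U_1\cap\cdots\cap U_m=\emptyset
\qquad\mbox{and}\qquad t_{U_r}(x,y)=x\quad\mbox{for all }r\in[m].
\end{equation}
A cube operation is \emph{idempotent}, i.e., $t(x,\ldots,x)=x$.

\begin{expl}
{\rm
Majority operations are cube operations. So are near-unanimity operations of
any arity $k\geq3$, for which $U_r=[k]\setminus\{r\}$, $r\in[k]$. If
$\wedge,\vee:A^2\to A$ satisfy the lattice axioms, then
$(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)$ is a majority operation.
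}
\end{expl}

\begin{expl}\label{expl-strong}
{\rm
Fix a limit ordinal $\kappa$. By \cite{EsRep}, a \emph{strong model} is, up to
isomorphism, the limit of an inverse system of complete lattices $L_\alpha$,
$\alpha<\kappa$, whose connecting maps are surjective and preserve all infima
and suprema. One puts $x\sqsubseteq_\alpha y$ iff $x_\alpha\leq y_\alpha$ and
$x_\beta=y_\beta$ for all $\beta<\alpha$. A function is \emph{weakly monotone}
if it preserves each $\sqsubseteq_\alpha$. A weakly monotone endofunction has a
least fixed point with respect to the lexicographic order $\sqsubseteq$, its
\emph{stratified least fixed point}. With this dagger, strong models and weakly
monotone functions form a Conway category \cite{EsEq}.

Since infima and suprema are formed componentwise, $\wedge$ and $\vee$ are
weakly monotone. Moreover,
\begin{equation}\label{eq-zero}
\mu x.(x\vee y)=y.
\end{equation}
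Indeed, the fixed points of $x\mapsto x\vee y$ are the elements $x\geq y$, and
$y\leq x$ implies $y\sqsubseteq x$.

The strong models used in logic programming are the powers $V^Z$ of the chain
$$F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0
\qquad(\alpha<\kappa).$$
We need only two properties of their relations $\sqsubseteq_\alpha$. If
$v\sqsubseteq_\alpha w$ and $\beta<\alpha$, then $v(z)=F_\beta$ iff
$w(z)=F_\beta$. And if $v(z)=w(z)$ except at points where both values lie in
$\{F_\beta:\beta>\alpha\}$, then $v\sqsubseteq_\alpha w$.
}
\end{expl}

\section{Ordered automata}
\label{sec-ordered}

In this section we work in an arbitrary Conway category. An \emph{ordered
automaton} $(Q,\Lambda)$ is defined like an automaton, except that $Q$ is
linearly ordered and the letters act as order preserving \emph{partial}
functions. Thus $s\leq s'$ implies $s\lambda\leq s'\lambda$ whenever both are
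defined. Given $f:A^\Lambda\to A$, the system of $f$ over $(Q,\Lambda)$ is again
(\ref{eq-system}), with the convention that $x_{s\lambda}$ stands for the element
$\mu x.f(x,\ldots,x)$ when $s\lambda$ is undefined.

\begin{lem}\label{lem-ordered}
Suppose that $(Q,\Lambda)$ is an ordered automaton, $f:A^\Lambda\to A$ and
$p=\mu x.f(x,\ldots,x)$. Then each component of the solution of the system of
$f$ over $(Q,\Lambda)$ is $p$.
\end{lem}

{\sl Proof.} We use induction on $n=|Q|$, for all $A$ and $\Lambda$
simultaneously.

First we dispose of the set $\Lambda_0$ of letters that act as the total
identity function. Let $\Lambda_1=\Lambda\setminus\Lambda_0$. For $u\in A$ and
$y\in A^{\Lambda_1}$, write $f(u;y)$ for the value of $f$ when all arguments in
$\Lambda_0$ are $u$ and the others are given by $y$. Let $f'(y)=\mu u.f(u;y)$.
By (\ref{eq-dd}), $\mu x.f'(x,\ldots,x)=p$. Our system is $x=H(x,x)$, where
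$$H(u,v)_s=f\bigl(u_s;(v_{s\lambda})_{\lambda\in\Lambda_1}\bigr).$$
By F2, the $s$-component of $\mu u.H(u,v)$ is
$f'((v_{s\lambda})_{\lambda\in\Lambda_1})$. So by (\ref{eq-dd}), our system has
the same solution as the system of $f'$ over $(Q,\Lambda_1)$. We may therefore
assume that $\Lambda_0=\emptyset$.

If $n=1$, then every letter is nowhere defined. The only equation is
$x=f(p,\ldots,p)$, and its solution is $p$ by F1.

Suppose that $n>1$. A surjective order preserving partial function on $Q$ is
the identity, so no letter is surjective. For each $\lambda$, choose a strictly
increasing $\delta_\lambda:[n-1]\to Q$ whose image contains the image of
$\lambda$. Let $B=A^\Lambda$, and define $g:A^Q\to B^{n-1}$ and
$h:B^{n-1}\to A^Q$ by
$$g(x)_{r,\lambda}=x_{\delta_\lambda(r)},\qquad
h(y)_s=f\bigl((y_{\delta_\lambda^{-1}(s\lambda),\,\lambda})_{\lambda\in\Lambda}\bigr),$$
where an entry with undefined index is read as $p$. Our system is $x=h(g(x))$.
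The system $y=g(h(y))$ is
\begin{equation}\label{eq-rolled}
y_{r,\nu}=f\bigl((y_{r(\nu,\lambda),\,\lambda})_{\lambda\in\Lambda}\bigr),
\qquad r\in[n-1],\ \nu\in\Lambda,
\end{equation}
where $r(\nu,\lambda)=\delta_\lambda^{-1}(\delta_\nu(r)\lambda)$. This action
makes $([n-1],\Lambda^2)$ an ordered automaton.

Define $F:B^{\Lambda^2}\to B$ as follows: $F(w)_\nu$ is the value of $f$ on the
tuple whose $\lambda$-entry is the $\lambda$-component of $w_{(\nu,\lambda)}$.
Then $F(b,\ldots,b)_\nu=f(b)$ for all $\nu$. Hence
$\mu b.F(b,\ldots,b)=(p,\ldots,p)$ by F3. It follows that (\ref{eq-rolled}) is
exactly the system of $F$ over $([n-1],\Lambda^2)$, including the convention
for undefined indices. By the induction hypothesis, all entries of its solution
are $p$. By (\ref{eq-comp}), the solution of $x=h(g(x))$ is obtained by applying
$h$ to this tuple. Each of its components is $f(p,\ldots,p)=p$. \eop

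\begin{remark}
{\rm
Lemma~\ref{lem-ordered} is not new. After adding a sink state, it is a special
case of the fact that the identity of an aperiodic automaton holds in all
Conway categories \cite{BernatskyEsik,EsGroup}, see also \cite{EsAut}. We gave
a direct proof because this case does not require the Krohn--Rhodes theorem.
}
\end{remark}

The next example shows in the simplest case how a majority operation can hide
a permutation inside an ordered automaton.

\begin{expl}\label{expl-square}
{\rm
Suppose that $\maj$ is a majority operation on $A$, $f:A\to A$ and
$p=\mu x.f(x)$. Consider
$$x_1=f(\maj(p,x_2,x_2)),\quad x_2=f(\maj(x_1,p,x_3)),\quad
x_3=f(\maj(x_2,x_2,p)).$$
Each of the three argument positions defines an order preserving partial
function on $[3]$. So the solution is $(p,p,p)$ by Lemma~\ref{lem-ordered}. On
the other hand, the first and the last equations are $x_1=f(x_2)$ and
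$x_3=f(x_2)$. Eliminating $x_1$ and $x_3$ leaves $x_2=f(f(x_2))$. Hence
$\mu x.f(f(x))=\mu x.f(x)$, an identity that fails in some Conway categories
(Example~\ref{expl-semilattice}).
}
\end{expl}

\section{The main theorem}
\label{sec-main}

Suppose that $t:A^k\to A$ is a cube operation, with sets $U_1,\ldots,U_m$ as in
(\ref{eq-cube}). We first construct morphisms that stretch an $m$-tuple to a
tuple of any greater length, and that have two different descriptions. This
step does not involve the dagger operation.

\begin{lem}\label{lem-stretch}
For each $N\geq m$ there is a morphism $E:A^m\times A\to A^N$ with the following
two properties.
\begin{itemize}
\item E1. There are a finite family $\Gamma$ of \emph{strictly increasing
partial} functions $[N]\to[m]$ and a morphism $T:A^\Gamma\to A$ with
$T(x,\ldots,x)=x$, such that for all $r\in[N]$,
$$E(y,c)_r=T\bigl((y_{\gamma(r)})_{\gamma\in\Gamma}\bigr),$$
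where $y_{\gamma(r)}$ is read as $c$ when $\gamma(r)$ is undefined.
\item E2. There are a finite family $\Theta$ of \emph{order preserving total}
functions $[N]\to[m]$ and a morphism $S:A^\Theta\times A\to A$ with
$S(x,\ldots,x,c)=x$, such that for all $r\in[N]$,
$$E(y,c)_r=S\bigl((y_{\theta(r)})_{\theta\in\Theta},c\bigr).$$
\end{itemize}
\end{lem}

{\sl Proof.} The two properties make sense for morphisms $A^M\times A\to A^N$
with arbitrary $M$ and $N$, and they hold for $(y,c)\mapsto y$. If $D$ and $E$
have them, then so does $(y,c)\mapsto D(E(y,c),c)$. Indeed, we may substitute
the morphism $T$ (or $S$) of $E$ into each tuple argument of the one of $D$,
and compose the index functions. In the case of E1, an argument of the outer
morphism with undefined index causes no difficulty, since $c=T(c,\ldots,c)$.
It thus suffices to construct, for each $N\geq m$, a morphism
$D:A^N\times A\to A^{N+1}$ with both properties.

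For each $i\in[k]$, choose $j(i)\in[m]$ with $i\notin U_{j(i)}$. Put $U_r=[k]$
for $r>m$, so that $t_{U_r}(x,y)=x$ for every $r$. Define the partial function
$\varepsilon_i:[N+1]\to[N]$ by
$$\varepsilon_i(r)=\left\{\begin{array}{ll}
r&\mbox{if $i\in U_r$ and $r<j(i)$,}\\
r-1&\mbox{if $i\in U_r$ and $r>j(i)$,}\\
\mbox{undefined}&\mbox{if $i\notin U_r$.}
\end{array}\right.$$
Its values lie in $[N]$ because $1\leq j(i)\leq N$. It is strictly increasing
because it is undefined at $j(i)$. Let
$$D(y,c)_r=t\bigl(y_{\varepsilon_1(r)},\ldots,y_{\varepsilon_k(r)}\bigr),$$
with undefined entries read as $c$. Then E1 holds with $T=t$.

To prove E2, let $b_r(u,v,c)$ be the value of $t$ on the tuple whose $i$th
entry is $u$ if $\varepsilon_i(r)=r-1$, is $v$ if $\varepsilon_i(r)=r$, and is
$c$ otherwise. With the convention $y_0=y_1$ and $y_{N+1}=y_N$, we have
$$D(y,c)_r=b_r(y_{r-1},y_r,c)\qquad\mbox{and}\qquad
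b_r(x,x,c)=t_{U_r}(x,c)=x.$$
Let $S$ be given by the complete binary tree with $N+1$ levels of inner nodes,
in which every node of level $r$ is labelled $b_r(-,-,c)$. (This way of
combining idempotent operations is familiar from \cite{Taylor}.) Clearly
$S(x,\ldots,x,c)=x$. The leaves are indexed by the words $w\in\{0,1\}^{N+1}$,
where $w_r$ tells which of the two arguments is taken at level $r$. Let
$\theta_w(r)$ be $r-1+w_r$, with the value $0$ replaced by $1$ and the value
$N+1$ replaced by $N$. Since $r-1+w_r\leq r\leq r+w_{r+1}$, each $\theta_w$ is
order preserving.

Fix $r$ and place $y_{\theta_w(r)}$ at the leaf $w$. This entry depends only on
$w_r$. So each node below level $r$ has two equal arguments and returns them.
Each node of level $r$ then has value $b_r(y_{r-1},y_r,c)$, and the nodes above
level $r$ return this value. Hence
$S((y_{\theta_w(r)})_w,c)=D(y,c)_r$. \eop

\begin{thm}\label{thm-main}
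Suppose that an object $A$ of a Conway category has a cube operation. Then the
identity of every automaton holds at $A$. In particular, a Conway category in
which every object has a cube operation is an iteration category.
\end{thm}

{\sl Proof.} Let $([n],\Lambda)$ be an automaton and $f:A^\Lambda\to A$. Let
$p=\mu x.f(x,\ldots,x)$, and let $q=(q_1,\ldots,q_n)$ be the solution of
(\ref{eq-system}). We have to show that $q_s=p$ for all $s$.

Order $[m]\times[n]$ lexicographically, and let $\iota(r,s)=(r-1)n+s$ be the
order isomorphism onto $[mn]$. Take $E:A^m\times A\to A^{mn}$ from
Lemma~\ref{lem-stretch}. Consider the system
\begin{equation}\label{eq-big}
x_{r,s}=f\Bigl(\bigl(E((x_{1,s\lambda},\ldots,x_{m,s\lambda}),p)_{\iota(r,s)}
\bigr)_{\lambda\in\Lambda}\Bigr),\qquad r\in[m],\ s\in[n].
\end{equation}

{\em Claim 1.} Each component of the solution of (\ref{eq-big}) is $p$.

By E1, the equations can be written as
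$$x_{r,s}=f\Bigl(\bigl(T((x_{\gamma(\iota(r,s)),\,s\lambda})_{\gamma\in\Gamma})
\bigr)_{\lambda\in\Lambda}\Bigr),$$
with undefined entries read as $p$. Let the letter
$(\lambda,\gamma)\in\Lambda\times\Gamma$ act on $[m]\times[n]$ by
$$(r,s)\mapsto\bigl(\gamma(\iota(r,s)),\,s\lambda\bigr).$$
The first coordinate of the image is a strictly increasing partial function of
$(r,s)$. So this letter preserves the lexicographic order, whatever $\lambda$
does to the second coordinate. Let $\widehat f:A^{\Lambda\times\Gamma}\to A$ be
obtained by substituting $T$ into each argument of $f$. Since $T$ is idempotent,
$\mu x.\widehat f(x,\ldots,x)=p$. Thus (\ref{eq-big}) is the system of
$\widehat f$ over an ordered automaton, and Lemma~\ref{lem-ordered} applies.

{\em Claim 2.} The $(r,s)$-component of the solution of (\ref{eq-big}) is $q_s$.

By E2, the equations can also be written as
$$x_{r,s}=f\Bigl(\bigl(S((x_{\theta(\iota(r,s)),\,s\lambda})_{\theta\in\Theta},p)
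\bigr)_{\lambda\in\Lambda}\Bigr).$$
We regard this as a system in the $m$ variables $X_r=(x_{r,1},\ldots,x_{r,n})$
ranging over $B=A^n$. Let the letter $(s,\theta)\in[n]\times\Theta$ act on $[m]$
by $r\mapsto\theta(\iota(r,s))$. This is an order preserving total function.
Define $F:B^{[n]\times\Theta}\to B$ by
$$F(W)_s=f\Bigl(\bigl(S(((W_{(s,\theta)})_{s\lambda})_{\theta\in\Theta},p)
\bigr)_{\lambda\in\Lambda}\Bigr).$$
Then (\ref{eq-big}) is the system of $F$ over the ordered automaton
$([m],[n]\times\Theta)$. Since $S(x,\ldots,x,p)=x$, for $X=(x_1,\ldots,x_n)$ we
have $F(X,\ldots,X)_s=f((x_{s\lambda})_{\lambda\in\Lambda})$. Therefore
$\mu X.F(X,\ldots,X)=q$. By Lemma~\ref{lem-ordered}, applied to the object $B$,
the solution has $X_r=q$ for every $r$.

The two claims give $q_s=p$ for all $s$. \eop

\begin{cor}\label{cor-basis}
An identity in the language of finite products and dagger holds in all iteration
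categories iff it is a consequence of the three Conway identities and the three
equations (\ref{eq-maj}) for an additional family of morphisms $\maj:A^3\to A$.
\end{cor}

{\sl Proof.} Every model of the six axioms is an iteration category by
Theorem~\ref{thm-main}. Conversely, complete lattices and monotone functions
form a model of the six axioms. So a consequence of them that does not mention
$\maj$ holds in all iteration categories by Theorem~\ref{thm-esik}. \eop

\begin{cor}\label{cor-lattice}
Consider a category whose objects are lattices, closed under finite products,
and whose morphisms are functions, not necessarily monotone, closed under
tupling and including the projections and the lattice operations. Every dagger
operation on this category that satisfies the Conway identities satisfies all
identities of iteration categories.
\end{cor}

For strong models, this derives the remaining identities of \cite{EsEq} from the
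Conway identities, without any reference to the strata or to the construction
of the fixed points.

\section{The equations of strong models}
\label{sec-strat}

In this section $\wedge$ and $\vee$ are part of the language. The
\emph{$\mu$-terms} over a ranked alphabet $\Sigma$ are given by
$$\tau::=x\mid\sigma(\tau,\ldots,\tau)\mid\tau\wedge\tau\mid\tau\vee\tau
\mid\mu x.\tau\qquad(\sigma\in\Sigma).$$
By a \emph{lattice object} we mean an object $A$ of a Conway category, equipped
with morphisms $\wedge,\vee:A^2\to A$ that satisfy the distributive lattice
axioms and (\ref{eq-zero}). An equation $\tau=\tau'$ \emph{holds at $A$} if its
sides denote the same morphism under every interpretation of the symbols of
$\Sigma$ by morphisms $A^k\to A$. By Example~\ref{expl-strong}, every
distributive strong model is a lattice object. In that case the symbols range
over the weakly monotone functions.

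Write $\bot$ for $\mu x.x$. A \emph{lattice term} is built from variables and
$\bot$ by $\wedge$ and $\vee$.

\begin{lem}\label{lem-unguarded}
At every lattice object, $\bot\wedge y=\bot$, and
$\mu x.\varphi(x,y_1,\ldots,y_n)=\varphi(\bot,y_1,\ldots,y_n)$ for every lattice
term $\varphi$.
\end{lem}

{\sl Proof.} Apply F4 to $h(u,v)=u\vee(v\wedge y)$. Since $h(x,x)=x$, we obtain
$\bot=\mu u.(u\vee(\bot\wedge y))=\bot\wedge y$. Next apply F4 to
$h(u,v)=(u\vee z)\wedge(v\vee z\vee y)$. Since $h(x,x)=x\vee z$, we obtain
$$z=\mu u.((u\vee z)\wedge(z\vee y))=\mu u.((u\wedge y)\vee z).$$
By distributivity, $\varphi$ is equal to $x\vee\beta$ or to
$(x\wedge\alpha)\vee\beta$ for lattice terms $\alpha,\beta$ not containing $x$.
In both cases $\mu x.\varphi=\beta$, as required. \eop

A \emph{guarded system} $x=G(x,y)$ is a finite system of the form
\begin{equation}\label{eq-guarded}
x_i=\sigma_i(\varphi_{i1}(x,y),\ldots,\varphi_{ik_i}(x,y)),\qquad i\in I,
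\end{equation}
where $y$ is a tuple of variables and the $\varphi_{il}$ are lattice terms.

\begin{lem}\label{lem-normal}
Given a $\mu$-term $\tau$ with free variables among $y$, one can construct a
guarded system $x=G(x,y)$ and a lattice term $\varphi$ such that
$\tau=\varphi(G^\dagger(y),y)$ holds at all lattice objects.
\end{lem}

{\sl Proof.} We use induction on $\tau$. For a variable, take the empty system.
For $\wedge$ and $\vee$, take the disjoint union of the systems of the two
subterms. For a symbol $\sigma$, take the disjoint union of the systems of its
arguments and add one equation. These steps are correct by F2.

Suppose that $\tau=\varphi(G^\dagger(z,y),z,y)$, and let
$\psi(x,y)=\varphi(x,\bot,y)$. We omit $y$. By (\ref{eq-dd}),
Lemma~\ref{lem-unguarded}, (\ref{eq-comp}) and again (\ref{eq-dd}),
\begin{eqnarray*}
\mu z.\tau&=&\mu z.\mu z'.\varphi(G^\dagger(z),z')\ =\ \mu z.\psi(G^\dagger(z))\\
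&=&\psi(\mu x'.G^\dagger(\psi(x')))\ =\ \psi(\mu x.G(x,\psi(x))).
\end{eqnarray*}
The system $x=G(x,\psi(x))$ is guarded. \eop

Fix a guarded system (\ref{eq-guarded}). For an equivalence relation $\sim$ on
$I$, let $D(\sim)$ be the finite distributive lattice with least element that is
freely generated by the variables $x$ and $y$ subject to $x_i=x_j$ for $i\sim j$.
Put $i\sim' j$ iff $\sigma_i=\sigma_j$ and $\varphi_{il}=\varphi_{jl}$ in
$D(\sim)$ for all $l$.

\begin{lem}\label{lem-quotient}
Suppose that $\sim$ is included in $\sim'$. Then at every lattice object, the
$i$-component and the $j$-component of $G^\dagger$ agree whenever $i\sim j$.
\end{lem}

{\sl Proof.} For a class $C$ of $\sim$, let $R_C$ be the set of all functions
$e:C\to I$ whose image lies within a single class. Take a new variable $w_e$ for
each $e\in R_C$. For each argument position $l$ of the common symbol of $C$, let
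$$\psi_{Cl}=\bigvee_{j\in C}\varphi_{jl}
\Bigl(\bigl(\textstyle\bigwedge_{e(j)=a}w_e\bigr)_{a\in I},\,y\Bigr).$$
(A similar construction is used in \cite{Gumm}.) Fix $i\in C$ and substitute
$x_{e(i)}$ for each $w_e$. The term with $j=i$ becomes $\varphi_{il}(x,y)$. A
term with $j\neq i$ becomes $\varphi_{jl}(\underline x,y)$, where
$\underline x_a=\bigwedge_{b\sim a}x_b$. Since $\underline x$ is constant on
classes and $i\sim'j$,
$$\varphi_{jl}(\underline x,y)=\varphi_{il}(\underline x,y)\leq\varphi_{il}(x,y).$$
So the substitution turns $\psi_{Cl}$ into $\varphi_{il}$. Hence there are
morphisms $f_C$ such that the system (\ref{eq-guarded}) is
$$x_i=f_C\bigl((x_{e(i)})_{e\in R_C},y\bigr),\qquad i\in C.$$

The assertion that the solution of a system of this shape is constant on
classes is a finite set of identities in the morphism variables $f_C$. These
identities hold for least fixed points in complete lattices, because every
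transfinite approximant is constant on classes. By Theorem~\ref{thm-esik}, they
hold in all iteration categories. Finally, the finite powers of a lattice object
have majority operations, so they form an iteration category by
Theorem~\ref{thm-main}. \eop

\begin{thm}\label{thm-strat}
The following are equivalent, and decidable, for an equation $\tau=\tau'$
between $\mu$-terms.
\begin{itemize}
\item[(i)] It holds at all lattice objects, i.e., it is a consequence of the
Conway identities, the distributive lattice axioms and $\mu x.(x\vee y)=y$.
\item[(ii)] It holds in all distributive strong models.
\item[(iii)] It holds in the models $V^Z$.
\end{itemize}
\end{thm}

{\sl Proof.} Clearly (i) implies (ii), and (ii) implies (iii). By
Lemma~\ref{lem-normal} and F2, we may write $\tau=\varphi(G^\dagger(y),y)$ and
$\tau'=\varphi'(G^\dagger(y),y)$ with a common guarded system
(\ref{eq-guarded}). Put $i\sim_0j$ iff $\sigma_i=\sigma_j$, let $\sim_{n+1}$ be
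$\sim_n'$, and let $D_n=D(\sim_n)$. By induction, the relations $\sim_n$
decrease, so $\sim_N$ and $\sim_{N+1}$ coincide for some $N$. Consider the
decidable condition
\begin{equation}\label{eq-test}
\varphi=\varphi'\quad\mbox{in }D_N.
\end{equation}
It implies (i) by Lemma~\ref{lem-quotient}. We show that it follows from (iii).

Embed $D_n$ in a power $\{0,1\}^{Z_n}$, preserving $\wedge,\vee,\bot$, where the
sets $Z_n$ are finite, nonempty and pairwise disjoint. Let
$L=\prod_{n<\omega}\{0,1\}^{Z_n}$, and write $a(n)$ for the $n$th component of
$a\in L$. For $\sigma$ of rank $k$, define $b=\sigma^L(a_1,\ldots,a_k)$ by
\begin{eqnarray*}
b(0)&=&x_i\in D_0\qquad\mbox{if }\sigma_i=\sigma,\\
b(n+1)&=&x_i\in D_{n+1}\quad\mbox{if $\sigma_i=\sigma$ and
$a_l(n)=\varphi_{il}\in D_n$ for all $l$.}
\end{eqnarray*}
When there is no such $i$, the component is $\bot$. By the definition of the
relations $\sim_n$, the choice of $i$ does not matter. Give each variable in $y$
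the value whose $n$th component is the corresponding generator of $D_n$. By
induction on $n$, in every tuple over $L$ that satisfies the equations
(\ref{eq-guarded}), the $n$th component of the $i$th entry is the generator
$x_i\in D_n$.

Let $Z=\bigcup_nZ_n$. Define $\rho:V^Z\to L$ and $\eta:L\to V^Z$ as follows. For
$z\in Z_n$, let $\rho(v)$ have the value $1$ at $z$ iff $v(z)>F_n$. Let
$\eta(a)(z)$ be $F_{n+1}$ if $a$ has the value $1$ at $z$, and $F_n$ otherwise.
Then $\rho$ preserves $\wedge,\vee,\bot$, and $\rho\circ\eta$ is the identity.
Interpret $\sigma$ in $V^Z$ by
$$(v_1,\ldots,v_k)\mapsto\eta(\sigma^L(\rho(v_1),\ldots,\rho(v_k))).$$
We check that this function is weakly monotone. Suppose that
$v_l\sqsubseteq_\alpha w_l$ for all $l$. Then $\rho(v_l)$ and $\rho(w_l)$ agree
in the components $n<\alpha$. So the two values of $\sigma^L$ agree in the
components $n\leq\alpha$. Their images under $\eta$ can differ only at points
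where both lie in $\{F_\beta:\beta>\alpha\}$, so they are related by
$\sqsubseteq_\alpha$.

Give the variables in $y$ the images under $\eta$ of their values in $L$. As
$\rho$ is a homomorphism, it maps $G^\dagger(y)$ to a tuple over $L$ satisfying
(\ref{eq-guarded}). Thus the $N$th components of $\rho(\tau)$ and $\rho(\tau')$
are the elements $\varphi$ and $\varphi'$ of $D_N$. So (iii) implies
(\ref{eq-test}). \eop

The same normal form settles the monotone case. Here comparison of solutions
takes the place of Theorem~\ref{thm-main}. Call a lattice object $A$
\emph{monotone} if $f(x\wedge y)\wedge f(x)=f(x\wedge y)$ for all morphisms $f$
between finite powers of $A$.

\begin{thm}\label{thm-mono}
An equation between $\mu$-terms holds in all complete distributive lattices,
with monotone functions and least fixed points, iff it holds at all monotone
lattice objects.
\end{thm}

{\sl Proof.} Only completeness needs a proof. Take $G,\varphi,\varphi'$ as
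above. Put $i\preceq_0j$ iff $\sigma_i=\sigma_j$. Let $D_n$ now be freely
generated subject to $x_i\leq x_j$ for $i\preceq_nj$, and put
$i\preceq_{n+1}j$ iff $\sigma_i=\sigma_j$ and $\varphi_{il}\leq\varphi_{jl}$ in
$D_n$ for all $l$. These preorders decrease, so they become stationary at some
$N$. Write $\preceq$ for $\preceq_N$.

On $L=\prod_nD_n$, define the monotone function $b=\sigma^L(a_1,\ldots,a_k)$ by
$$b(0)=\bigvee\{x_i:\sigma_i=\sigma\},\qquad
b(n+1)=\bigvee\{x_i:\sigma_i=\sigma,\ \forall l\ \varphi_{il}\leq a_l(n)\}.$$
With the same values for $y$ as before, induction on $n$ shows that the $i$th
entry of the solution of $x=G(x,y)$ has $n$th component $x_i$. So if the equation
holds in $L$, then $\varphi=\varphi'$ in $D_N$. It remains to show that at a
monotone lattice object $A$, we have $(G^\dagger)_i\leq(G^\dagger)_j$ whenever
$i\preceq j$. We omit $y$.

Take variables $z_{ij}$ for $i\preceq j$, and let
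$$\underline z_a=\bigwedge_{a\preceq b}z_{ab},\qquad
\overline z_b=\bigvee_{a\preceq b}z_{ab},\qquad
H(z)_{ij}=G(\underline z)_i,\qquad K(z)_{ij}=G(\overline z)_j.$$
Substituting $x_a$ for each $z_{ab}$ turns $\underline z$ into $x$, and
substituting $x_b$ for each $z_{ab}$ turns $\overline z$ into $x$. Thus
$(H^\dagger)_{ij}=(G^\dagger)_i$ and $(K^\dagger)_{ij}=(G^\dagger)_j$ by
(\ref{eq-comp}). The tuple $u$ with $u_b=\bigvee_{a\preceq b}\underline z_a$
satisfies the defining relations of $D_N$, and
$\underline z\leq u\leq\overline z$. Hence for $i\preceq j$,
$$\varphi_{il}(\underline z)\leq\varphi_{il}(u)\leq\varphi_{jl}(u)
\leq\varphi_{jl}(\overline z),$$
so that $H\leq K$. By F4 applied to $H(z)\vee K(z')$, and by F1,
$K^\dagger=\mu z.(H(z)\vee K^\dagger)$. The morphism
$w\mapsto\mu z.(H(z)\vee w)$ is monotone and maps $\bot$ to $H^\dagger$.
Therefore $H^\dagger\leq K^\dagger$. \eop

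\section{Some further operations}
\label{sec-other}

In the models of \cite{EsRep} that are not strong, only $\wedge$ is guaranteed
to be weakly monotone. This raises the question of how much of the lattice
structure is needed. Say that a set of equations between operation symbols of
positive arity \emph{forces the group identities} if these hold at every object
of a Conway category that carries operations satisfying the equations. The
semilattice axioms do not, as a model going back to Conway \cite{Conway} shows.

\begin{expl}\label{expl-semilattice}
{\rm
Let $K=\{0,1,a,1+a,\infty\}$ be the commutative semiring with $1+1=1$ and
$a^2=1$, in which $\infty$ absorbs all sums and all products with nonzero
elements. Let $0^*=1^*=1$, and $x^*=\infty$ otherwise. Both sides of
$(x+y)^*=(x^*y)^*x^*$ are $1$ if $x,y\in\{0,1\}$, and $\infty$ otherwise. Both
sides of $(xy)^*=1+x(yx)^*y$ are $1$ if $xy\in\{0,1\}$, and $\infty$ otherwise.
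The matrices over a semiring satisfying these two identities form a Conway
category with $\mu x.(Mx+Nz)=M^*Nz$, see \cite{BEbook}. Addition is a semilattice
operation on each object. For $f(x)=ax+z$ we have $\mu x.f(x)=\infty z$, whereas
$\mu x.f(f(x))=(1+a)z$. The latter is the first component of the solution of
$x_1=f(x_2)$, $x_2=f(x_1)$. So the identity of the two-element group fails.
}
\end{expl}

For equations of the kind that define cube operations, the hypothesis of
Theorem~\ref{thm-main} is the weakest possible.

\begin{prop}
Consider a set of equations of the form $t(v_1,\ldots,v_k)=v$, where $t$ is an
operation symbol and $v,v_1,\ldots,v_k$ are variables. It forces the group
identities iff it cannot be satisfied by projections on a two-element set.
\end{prop}

{\sl Proof.} If projections satisfy the equations, then the equations can be
satisfied in Example~\ref{expl-semilattice}. Otherwise there is a symbol $t$
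such that for each position $i$, some equation for $t$ has $v_i\neq v$.
Identifying all variables other than $v$ in these equations shows that $t$ is a
cube operation. \eop

A \emph{conjunction} is a Boolean function of the form $\bigwedge_{i\in U}x_i$
with $U\neq\emptyset$, and \emph{disjunctions} are defined dually.

\begin{thm}\label{thm-post}
Suppose that $B$ is a set of idempotent Boolean functions. The equations true in
the algebra $(\{0,1\},B)$ force the group identities iff $B$ consists neither of
conjunctions only nor of disjunctions only.
\end{thm}

{\sl Proof.} In the two excluded cases the equations can be satisfied in any
semilattice, hence in Example~\ref{expl-semilattice}. In all other cases, by
Post's description of the Boolean clones \cite{Post}, one of
$$\maj(x,y,z),\qquad x+y+z\ (\mathrm{mod}\ 2),\qquad x\wedge(y\vee z),\qquad
x\vee(y\wedge z)$$
is a term operation. The first two are cube operations, and the last two satisfy
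the same equations. So suppose that $A$ has an operation satisfying the equations
of $x\wedge(y\vee z)$. By composition, we obtain operations on $A$ corresponding
to $x\wedge y$, to
$$d(x;y_1,\ldots,y_n)=x\wedge(y_1\vee\cdots\vee y_n),$$
and to $v\wedge\maj(x,y,z)=d(v;x\wedge y,y\wedge z,z\wedge x)$. Let $G$ be a
finite group with unit $1$, let $f:A^G\to A$, and let $p=\mu x.f(x,\ldots,x)$.

{\em Claim.} Each component of the solution of the following system is $p$:
\begin{equation}\label{eq-reset}
x_g=f\bigl((x_{gh}\wedge x_1)_{h\in G}\bigr),\qquad g\in G.
\end{equation}

Add a parameter $v\in A$, and let $e(x)=x\wedge v$, so that $e\circ e=e$.
Splitting the idempotents of a Conway category gives a Conway category with the
same dagger, by F1 and the parameter identity. The object $(A,e)$ so obtained has
the majority operation $v\wedge\maj(x,y,z)$. Let $H(x)_g=f((e(x_{gh}))_{h\in G})$
and $H_0(x)=f(e(x),\ldots,e(x))$. By Theorem~\ref{thm-main} at $(A,e)$, each
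component of $(e^G\circ H)^\dagger$ is $(e\circ H_0)^\dagger$. Since
$H=H\circ e^G$ and $H_0=H_0\circ e$, it follows by (\ref{eq-comp}) that each
component of $H^\dagger$ is $H_0^\dagger=\mu x.f(x\wedge v,\ldots,x\wedge v)$. By
(\ref{eq-dd}) and F3, each component of the solution of (\ref{eq-reset}) is
therefore $\mu v.\mu x.f(x\wedge v,\ldots,x\wedge v)=p$. This proves the claim.

Now consider the system
$$x_{k,g}=f\Bigl(\bigl(d(x_{k,gh};(z_j^{kgh})_{j\in G})\bigr)_{h\in G}\Bigr),
\qquad k,g\in G,$$
where $z_j^u$ is $x_{j,1}$ if $j=u$, and $p$ otherwise. Choose any linear order
on $G$. As in Theorem~\ref{thm-main}, we apply Lemma~\ref{lem-ordered} twice.

First group the variables as $X_k=(x_{k,g})_{g\in G}$. The arguments $x_{k,gh}$
are read from $X_k$, by the identity letter. For fixed $g,h,j$, the argument
$z_j^{kgh}$ is read by the letter that maps $k=j(gh)^{-1}$ to $j$ and is undefined
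elsewhere. These letters are order preserving. If all arguments are read from
the same tuple, we get (\ref{eq-reset}), since $d(x;y,\ldots,y)=x\wedge y$. By the
claim, the entries $p$ agree with the convention for undefined indices. So all
components of the solution are $p$.

Next group the variables as $Y_k=(x_{k,k^{-1}u})_{u\in G}$, and regard $p$ as a
constant. In the equation for the $u$-component of $Y_k$, the $h$-argument of $f$
is $d$ applied to the $uh$-component of $Y_k$, followed by a tuple consisting of
the $uh$-component of $Y_{uh}$ in position $uh$ and of $p$ elsewhere. The letters
are now the identity and the constant functions. If all $Y_k$ are replaced by the
same tuple $y$, we get $y_u=f((y_{uh})_{h\in G})$, since
$d(x;p,\ldots,x,\ldots,p)=x$. So each $Y_k$ in the solution is the solution of
the system of $f$ over $G$. Hence all components of the latter are $p$. \eop

\section{Conclusion}
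\label{sec-concl}

In strong models, the lattice operations are morphisms although the morphisms
are not monotone. We proved that this feature alone, and indeed any cube
operation, reduces the equational logic of fixed points to the three Conway
identities. This gave a finite basis for the identities of iteration categories
with one auxiliary operation. For distributive strong models, we obtained a
finite basis for all one-sorted equations in $\wedge$, $\vee$, $\mu$ and
uninterpreted function symbols.

We have not determined all sets of equations that force the group identities.
By Example~\ref{expl-semilattice}, such a set cannot be satisfiable by the term
operations of a nontrivial semilattice. By Theorem~\ref{thm-post}, this is the
only obstruction for two-element idempotent algebras. We do not know whether it
is the only one for all finite idempotent algebras, or whether the J\'onsson
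equations for congruence distributivity force the group identities.

Theorem~\ref{thm-strat} uses distributivity to remove unguarded recursion, and
it covers negation only as an uninterpreted weakly monotone function. We leave
open whether there is a finite basis for arbitrary strong models, and whether
there is one for the models $V^Z$ when their negation is added to the language.

\end{document}
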